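\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\tilde O}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Faster Recursive Least Squares for Rank-Deficient Matrices with an Implicit Solution, a Look-Ahead or a Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $n$ observations of $m$ regressors with rank $r$, the rank-Greville algorithm of Staub and Steinmann updates the minimum-norm least-squares solution in $O(mr)$ operations per observation. In exact real arithmetic, we prove that this cost is optimal when the exact solution must be written out immediately after every observation, and we lower it when any one of these requirements is relaxed.
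If the solution is kept in factored form, a randomized algorithm absorbs a linearly dependent observation in $O(m+r^2)$ operations and still delivers the exact solution on request in $O(mr)$.
If the regressors are known $r$ steps ahead, every exact solution is written out in $O(mr^{\omega-2})$ amortized operations, where $\omega>2$ is any admissible exponent for matrix multiplication.
If a factor $1+\eps$ on the squared residual is tolerated and the data are polynomially conditioned, an explicit solution in the row space has to be rewritten only $\Ot(r+\sqrt{r/\eps})$ times, and this count is optimal up to logarithmic factors. Randomized algorithms then maintain it, even for adaptively chosen observations, in $\Ot(|A|+mr(r+\sqrt{r/\eps})+\min\{r^2/\eps,nr^{\omega-1}\})$ operations in total, where $|A|$ is the size of the input.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper asks how much work is needed to keep a rank-deficient least-squares solution up to date.

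Observations $(\Gamma_t,y_t)\in\R^m\times\R$ arrive for $t=1,\dots,n$. Let $A_t$ have rows $\Gamma_1^\top,\dots,\Gamma_t^\top$, and let $Y_t=(y_1,\dots,y_t)^\top$. We write $V_t$ for the row space of $A_t$ and $r_t$ for its dimension, and we assume $r=r_n\ge1$. The minimum-norm least-squares solution and its squared residual are
\begin{equation}
X_t=A_t^+Y_t,\qquad \rho_t=\|A_tX_t-Y_t\|^2 .
\end{equation}
With $G_t=A_t^\top A_t$ and $\|v\|_t=\|A_tv\|$, every $x\in\R^m$ satisfies
\begin{equation}\label{eq:pyth}
f_t(x):=\|A_tx-Y_t\|^2=\rho_t+\|x-X_t\|_t^2 .
\end{equation}
For $0<\eps\le1$, we call $x$ an \emph{$\eps$-solution} at time $t$ if
\begin{equation}
x\in V_t\quad\text{and}\quad f_t(x)\le(1+\eps)\rho_t .
\end{equation}
The first condition is the minimum-norm requirement: $x$ is the shortest vector with its fitted values. Together, the conditions give $\|x-X_t\|\le\|A_t^+\|\sqrt{\eps\rho_t}$. In particular, $x=X_t$ when the system is consistent.

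The recursion of Greville \cite{greville}, in the form given by Albert and Sittler \cite{albert}, obtains $X_t$ from $X_{t-1}$ in $O(m^2)$ operations. Staub and Steinmann \cite{staub} reduced this to $O(mr)$ by maintaining a rank factorization. Their algorithm, rank-Greville, spends $O(nmr)$ operations on the whole sequence.

Later work has mostly concerned approximate solutions in full column rank. Jiang, Peng and Weinstein \cite{jpw} maintain a $(1+\eps)$-approximation under adaptive insertions in $\Ot(|A|+m^5/\eps^4)$ operations on polynomially conditioned data. They also show, conditionally on the online matrix-vector conjecture, that inverse-polynomial accuracy needs $m^{2-o(1)}$ time per update. Their method is online row sampling \cite{cmp,bdm}, which keeps $\Ot(m/\eps^2)$ rows. Goranci et al.\ \cite{goranci} recently proved that this many rows suffice for adaptive inputs as well. One recursive update per kept row then costs $\Ot(m^3/\eps^2)$ in total. Rank-sensitive algorithms are also known for finding independent rows \cite{sy14} and for maintaining the rank and a basis \cite{bkz}.

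We show that $O(mr)$ cannot be improved if the solution must be exact, explicit and immediate (Theorem~\ref{th:lower}). We then relax each requirement in turn.
\begin{enumerate}
\item \emph{Implicit solution} (Theorem~\ref{th:implicit}). With randomization, the $n-r$ dependent observations cost $O(m+r^2)$ operations each. The other $r$ cost $O(mr)$, and the exact $X_t$ is available at any time in $O(mr)$. Requesting it at every step gives back the bound of \cite{staub}.
\item \emph{Look-ahead} (Theorem~\ref{th:ahead}). If $d\le r$ regressors are known in advance, all the $X_t$ are computed deterministically in $O(nmr\,d^{\omega-3})$ operations. For $d\le r^{0.3}$ the optimal cost is $nmr/d$, up to a factor $r^{o(1)}$.
\item \emph{Tolerance} (Theorems~\ref{th:rewrite}, \ref{th:main} and~\ref{th:recourse}). On polynomially conditioned data, the optimal number of rewrites of an $\eps$-solution is $K=\min\{n,r+\sqrt{r/\eps}\}$, up to logarithmic factors. Randomized algorithms attain it, with no look-ahead, at a total cost of
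\begin{equation}\label{eq:intro}
\Ot\big(|A|+mrK+\min\{r^2/\eps,\;nr^{\omega-1}\}\big).
\end{equation}
\end{enumerate}
The third result takes most of the work. For $r=m$, the bound (\ref{eq:intro}) is at most $\Ot(|A|+m^3+m^2/\eps)$. It also reaches high accuracy: for fixed $c>0$ and $\omega<3$, it is smaller than $nmr$ by a power of $r$, up to logarithms, whenever $n\ge r^{1+c}$ and $\eps\ge r^{1+c}/n^2$.

\paragraph{Conventions}
We count exact operations on real numbers: the four arithmetic operations, square roots, comparisons and uniform random draws. A regressor is given as a list of its nonzero entries. Its size $|\Gamma|$ is one plus their number, and $|A|=\sum_t|\Gamma_t|\le n(m+1)$. We fix $2<\omega\le3$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations.

The randomized algorithms know $n$ and a failure probability $\delta$, but not $r$. Their guarantees hold for an \emph{adaptive} source, which may choose each observation after seeing all earlier outputs. The notation $\Ot$ hides powers of $\log(2nm/(\eps\delta))$.

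Put $\kappa=\|A_n\|\max_t\|A_t^+\|$, and let $\rho_{\min}$ be the least positive $\rho_t$. The data are \emph{polynomially conditioned} if $\kappa$ and, when $\rho_n>0$, the ratio $\rho_n/\rho_{\min}$ are at most $(nm)^{O(1)}$. This assumption only serves to simplify the bounds, and the theorems are proved without it.

\section{Derivation}

\subsection{The rank-Greville update}

We recall what we use from \cite[Theorems 1--6]{staub}. Call $\Gamma_t$ \emph{dependent} if $\Gamma_t\in V_{t-1}$, and \emph{independent} otherwise. Write $A_t=BC$, where the rows of $C$ are the independent regressors. With $\tilde C=(CC^\top)^{-1}C$ and $P=B^\top B$,
\begin{equation}\label{eq:factored}
A_t^+=\tilde C^\top P^{-1}B^\top,\qquad G_t^+=\tilde C^\top P^{-1}\tilde C .
\end{equation}
A dependent regressor $\Gamma=C^\top\gamma$ appends the row $\gamma^\top$ to $B$. An independent one is appended to $C$, and $B$ becomes $\operatorname{diag}(B,1)$. In both cases, rank-Greville updates $C$, $\tilde C$, $P^{-1}$ and $X_t$ in $O(mr)$ operations.

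Let $\Pi_t$ be the orthogonal projector onto $V_t$, and put
\begin{equation}\label{eq:gz}
g_t=G_{t-1}^+\Gamma_t,\qquad z_t=\Gamma_t-\Pi_{t-1}\Gamma_t,\qquad \beta_t=\Gamma_t^\top g_t .
\end{equation}
The gain is $K_t=g_t/(1+\beta_t)$ if $z_t=0$, and $K_t=z_t/\|z_t\|^2$ otherwise. It satisfies
\begin{align}
A_t^+&=\begin{pmatrix}(I-K_t\Gamma_t^\top)A_{t-1}^+& K_t\end{pmatrix},\label{eq:greville}\\
X_t&=X_{t-1}+K_t\,(y_t-\Gamma_t^\top X_{t-1}).\label{eq:kalman}
\end{align}

\subsection{Exact updates of an implicit solution}

For a dependent observation, rank-Greville performs three products of size $m\times r$. They find $\gamma$, test for dependence, and form the gain. All three can be avoided. The test below is a random projection in the spirit of the linear independence oracles of Storjohann and Yang \cite{sy14}.

\begin{theorem}\label{th:implicit}
There is a randomized algorithm with $O(mr)$ memory and $O(m)$ initialization that processes $\Gamma_t$ in $O(|\Gamma_t|+r^2)$ operations if it is dependent, and in $O(mr)$ operations otherwise. At any time it returns $r_t$ and $\rho_t$ in $O(1)$ operations, one coordinate of $X_t$ in $O(r)$, and $X_t$ in $O(mr)$. With probability at least $1-\delta$, all its answers are exact.
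\end{theorem}

\begin{proof}
In addition to $C$, $\tilde C$ and $P^{-1}$, we keep a set $J$ of $r_t$ columns such that $C_J$ is invertible, and the matrix $T=(C_J^\top)^{-1}$. The vector
\[
\bar z(\Gamma)=\Gamma-C^\top T\,\Gamma_J
\]
vanishes exactly when $\Gamma$ is in the row space of $C$, and in that case $\gamma=T\Gamma_J$.

Draw $\pi_0$ uniformly from $\{1,\dots,\lceil n/\delta\rceil\}^m$. Let $\pi$ be obtained from $\pi_0$ by subtracting $T^\top C\pi_0$ from the coordinates in $J$. Then $\pi^\top\Gamma=\pi_0^\top\bar z(\Gamma)$. We declare $\Gamma$ dependent when this number is zero, which takes $O(|\Gamma|)$ operations.

Instead of $X_t$, we store $u=P^{-1}B^\top Y_t$, so that $X_t=\tilde C^\top u$ by (\ref{eq:factored}). This gives the query costs. The vector $u$ solves the least-squares problem for $B$, which has full column rank. For a dependent observation $(\Gamma,y)$, we therefore compute $\gamma=T\Gamma_J$, $\zeta=P^{-1}\gamma$ and $e=y-\gamma^\top u$, and apply the ordinary recursion
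\[
u\gets u+\frac{e\,\zeta}{1+\gamma^\top\zeta},\qquad
P^{-1}\gets P^{-1}-\frac{\zeta\zeta^\top}{1+\gamma^\top\zeta},\qquad
\rho\gets\rho+\frac{e^2}{1+\gamma^\top\zeta}.
\]
This takes $O(|\Gamma|+r^2)$ operations.

For an independent observation, we compute $\bar z(\Gamma)$ and add to $J$ the first index $j$ with $\bar z_j\ne0$. The matrix $C_J^\top$ is bordered by one row and one column, with Schur complement $\bar z_j$. So $T$ is updated by block inversion in $O(r^2)$ operations. We update $C$, $\tilde C$ and $P^{-1}$ as in \cite{staub}, append $y$ to $u$, leave $\rho$ unchanged, and recompute $\pi$. This takes $O(mr)$ operations.

Finally, consider the same algorithm with an infallible test. Its interaction with the source is independent of $\pi_0$. Each nonzero vector $\bar z(\Gamma_t)$ that it meets is thus orthogonal to $\pi_0$ with probability at most $\delta/n$. If none is, the two algorithms behave identically.
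\end{proof}

\begin{corollary}
Processing all observations and returning the exact solution at $q$ adaptively chosen times costs $O(|A|+nr^2+(r+q)mr)$ operations.
\end{corollary}

\subsection{Exact updates with a look-ahead}

We say that an algorithm has \emph{look-ahead $d$} if it knows $\Gamma_1,\dots,\Gamma_{t+d-1}$ and $y_1,\dots,y_t$ when it must output $X_t$. The usual setting is $d=1$. The gains do not depend on the measurements, so they can be computed in blocks. Look-ahead has been exploited for dynamic inverses \cite{bns}, and the recursion below follows the pattern of relaxed inversion \cite{sy15}. Here the rank may grow at any position inside a block.

\begin{theorem}\label{th:ahead}
Given $r$ and a look-ahead $d\le r$, a deterministic algorithm outputs $X_1,\dots,X_n$ in $O(nmr\,d^{\omega-3})$ operations. If $d\le r^{0.3}$, the cost can be made $O(nmr^{1+c}/d)$ for any fixed $c>0$.
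\end{theorem}

\begin{proof}
Since $G_t^+=A_t^+(A_t^+)^\top$ and $\Pi_t=A_t^+A_t$, equation (\ref{eq:greville}) gives
\begin{equation}\label{eq:lowrank}
\begin{aligned}
G_t^+-G_{t-1}^+&=-K_tg_t^\top+\big((1+\beta_t)K_t-g_t\big)K_t^\top,\\
\Pi_t-\Pi_{t-1}&=K_tz_t^\top .
\end{aligned}
\end{equation}
These formulae hold for dependent and independent regressors alike. Round $d$ down to a power of two and cut the sequence into blocks of length $d$, padding the last block with zero rows.

Between blocks, we use the orthogonal variant of \cite{staub}. The rows of $C$ are now the nonzero $z_i^\top$, which are mutually orthogonal, and those of $\tilde C$ are the $z_i^\top/\|z_i\|^2$. At a block boundary $s$ we also store $F=G_s^+C^\top$. Then $\Pi_s=C^\top\tilde C$ and $G_s^+=F\tilde C$. Three matrix products thus give $G_s^+\Gamma_i$ and $\Pi_s\Gamma_i$ for all $i$ in the next block.

Now suppose that $G_a^+\Gamma_i$ and $\Pi_a\Gamma_i$ are known for all $i$ in an interval $(a,b]$. We compute $g_i$, $z_i$ and $K_i$ on this interval recursively.
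\begin{itemize}
\item A single index takes $O(m)$ operations, by (\ref{eq:gz}).
\item If the length is $2j$, we first treat the left half. By (\ref{eq:lowrank}), this yields $G_{a+j}^+-G_a^+$ and $\Pi_{a+j}-\Pi_a$ as sums of at most $2j$ outer products. Applying them to the $j$ regressors of the right half costs $O(mj^{\omega-1})$. We then treat the right half.
\end{itemize}
As $\omega>2$, the recursion costs $O(md^{\omega-1})$ per block.

At the end of the block, we append the new rows to $C$ and $\tilde C$. The new $z_i$ are annihilated by $G_s^+$. Hence the new $F$ is the old one, padded with zero columns, plus $(G_{s+d}^+-G_s^+)C^\top$. This takes two more products.

Each of the five products has dimensions at most $m$, $r$ and $2d$, in some order. Splitting into $d\times d$ blocks bounds its cost by $O(mr\,d^{\omega-2})$. There are $O(n/d)$ blocks. Once the gains are known, (\ref{eq:kalman}) gives each $X_t$ in $O(m)$ operations as $y_t$ arrives. This proves the first bound.

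If $d\le r^{0.3}$, the recursion costs $O(md^2)\subseteq O(mr)$ per block. Each of the five products splits into $O(m/r)$ products with dimensions $r$, $r$ and $r^{0.3}$, in some order. Each of these costs $O(r^{2+c})$ \cite{legall}.
\end{proof}

\begin{corollary}
The minimum-norm solutions of all $n$ leading subsystems can be computed together in $O(nmr^{\omega-2})$ operations.
\end{corollary}

Here $r$ need not be given: one takes as block length the largest power of two not exceeding $\max\{1,r_s\}$.

\subsection{How often an approximate solution must change}

We measure the progress of the regressors and of the residual separately. Put
\[
\ell_t=\Gamma_t^\top G_t^+\Gamma_t,\qquad \mu_t=\frac{\rho_t-\rho_{t-1}}{\rho_t},
\]
with $\rho_0=0$ and $0/0=0$. The online leverage $\ell_t$ equals $1$ for an independent regressor, and $\beta_t/(1+\beta_t)$ for a dependent one. Let $\Lambda(s,t)$ and $\mu(s,t)$ be the sums of the $\ell_i$ and of the $\mu_i$ over $s<i\le t$. Since $\rho_t$ is nondecreasing,
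\begin{equation}\label{eq:mu}
\rho_t-\rho_s\le\mu(s,t)\,\rho_t .
\end{equation}
Our bounds are expressed with $\Lambda=\Lambda(0,n)$, $\mu=\mu(0,n)$ and
\begin{equation}
K_\eps=\min\big\{n,\ \Lambda+\sqrt{\Lambda\mu/\eps}\big\}.
\end{equation}
The estimate of $\Lambda$ below is the usual determinant argument \cite{cmp,bdm}.

\begin{lemma}\label{lem:size}
We have $r\le\Lambda\le\min\{n,r(1+2\ln\kappa)\}$. Moreover $\mu=0$ if $\rho_n=0$, and $\mu\le1+\ln(\rho_n/\rho_{\min})$ otherwise. Thus $\Lambda=\Ot(r)$ and $\mu=\Ot(1)$ on polynomially conditioned data.
\end{lemma}

\begin{proof}
Consider the product of the nonzero eigenvalues of $G_t$. A dependent regressor multiplies it by $1+\beta_t=(1-\ell_t)^{-1}\ge e^{\ell_t}$. An independent one multiplies it by $\|z_t\|^2$, which is at least $\|A_t^+\|^{-2}$ because $K_t$ is a column of $A_t^+$. The final product is at most $\|A_n\|^{2r}$. So the dependent regressors contribute at most $2r\ln\kappa$ to $\Lambda$, and the others contribute exactly $r$. For $\mu$, use $\mu_t\le\ln(\rho_t/\rho_{t-1})$ once $\rho_{t-1}>0$.
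\end{proof}

The next lemma describes a block update that starts from an inexact solution and may use an inexact Gram matrix. We write $M\approx_\eta G$ for $(1-\eta)G\preceq M\preceq(1+\eta)G$.

Fix $s<t$ and $x\in V_s$. Let $U$ consist of rows $s+1,\dots,t$ of $A_t$, and let $y$ hold the corresponding measurements. Put $e=y-Ux$ and $E=\|x-X_s\|_s$. For a positive semidefinite $M$ with range $V_s$, define
\begin{equation}\label{eq:phi}
\phi_M(v)=v^\top Mv+\|Uv-e\|^2,
\end{equation}
and let $v_M$ be its unique minimizer in $V_t$. For $M=G_s$, we denote the minimizer by $v_*$ and the minimum by $\Delta$.

\begin{lemma}\label{lem:block}
\begin{enumerate}
\item[(a)] $\|x+v_*-X_t\|_t\le E$ and $|\sqrt\Delta-\sqrt{\rho_t-\rho_s}|\le E$.
\item[(b)] If $M\approx_\eta G_s$ with $\eta\le\frac14$, then $\frac34\Delta\le\phi_M(v_M)\le\frac54\Delta$ and $\|v_M-v_*\|_t\le\frac43\eta\sqrt\Delta$.
\item[(c)] Suppose $V_t=V_s$, and put $\lambda=\sum_{s<i\le t}\Gamma_i^\top G_s^+\Gamma_i$. Then $\|v_*\|_t^2\le\lambda\Delta$ and $\Delta\le\|e\|^2\le(1+\lambda)\Delta$.
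\item[(d)] If $\Lambda(s,t)\le\frac12$, then $V_t=V_s$ and $\lambda\le2\Lambda(s,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The normal equations give $G_t(x+v_*)=G_sx+U^\top y$ and $G_tX_t=G_sX_s+U^\top y$. The vector $p=x+v_*-X_t$ therefore satisfies
\[
\|p\|_t^2=p^\top G_s(x-X_s)\le\|p\|_sE\le\|p\|_tE .
\]
Next, $\sqrt\Delta$ is the distance from the point $(A_sx,y)$ to the column space of $A_t$. For $x=X_s$ this distance is $\sqrt{\rho_t-\rho_s}$, by (\ref{eq:pyth}). Replacing $X_s$ by $x$ moves the point by $E$.

(b) The first claim follows from $\frac34\phi_{G_s}\le\phi_M\le\frac54\phi_{G_s}$. For $p=v_M-v_*$, we have $(M+U^\top U)p=(G_s-M)v_*$. Hence
\[
(1-\eta)\|p\|_t^2\le\eta\|p\|_s\|v_*\|_s\le\eta\|p\|_t\sqrt\Delta .
\]

(c) Put $N=UG_s^+U^\top$, so that $\|N\|\le\operatorname{tr}N=\lambda$. Woodbury's identity on $V_s$ gives $\Delta=e^\top(I+N)^{-1}e$, which proves the bounds on $\|e\|^2$. Moreover $\|e\|^2=\phi_{G_s}(0)=\Delta+\|v_*\|_t^2$.

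(d) No $\ell_i$ in the interval equals $1$, so $V_t=V_s$. The matrix determinant lemma on $V_s$ gives
\[
1+\lambda\le\det(I+N)=\prod_{s<i\le t}(1-\ell_i)^{-1}\le\frac1{1-\Lambda(s,t)}\le1+2\Lambda(s,t).\qedhere
\]
\end{proof}

Taking $x=X_s$ in Lemma~\ref{lem:block} and using (\ref{eq:mu}), we obtain
\begin{equation}\label{eq:move}
\Lambda(s,t)\le\tfrac12\quad\Longrightarrow\quad\|X_t-X_s\|_t^2\le2\,\Lambda(s,t)\,\mu(s,t)\,\rho_t .
\end{equation}
The solution can thus move appreciably only if the leverage and the residual both advance. The product in (\ref{eq:move}) is what produces a square root. Indeed, consider disjoint intervals, each of which satisfies
\begin{equation}\label{eq:alt}
\Lambda(s,t)\ge c\quad\text{or}\quad\Lambda(s,t)\,\mu(s,t)\ge c\,\eps
\end{equation}
for a constant $c>0$. At most $\Lambda/c$ of them satisfy the first condition. By the Cauchy--Schwarz inequality, $\sum\sqrt{\Lambda(s,t)\mu(s,t)}\le\sqrt{\Lambda\mu}$, so at most $\sqrt{\Lambda\mu/(c\eps)}$ satisfy the second. There are therefore $O(K_\eps)$ such intervals.

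Recomputing only when a determinant has grown is familiar from linear bandits \cite{aps}. That rule corresponds to the first condition alone.

\begin{theorem}\label{th:rewrite}
With probability at least $1-\delta$, an explicit $\eps$-solution can be maintained at all times with $O(K_\eps)$ rewrites and $O(|A|+nr^2+mrK_\eps)$ operations. The memory and the cost of any single update are $O(mr)$.
\end{theorem}

\begin{proof}
Run the algorithm of Theorem~\ref{th:implicit}, and keep as output the last solution $X_s$ that was written, starting with $X_0=0$. It lies in $V_t$ for all $t\ge s$. The value
\[
f_t(X_s)=\rho_s+\sum_{s<i\le t}(y_i-\Gamma_i^\top X_s)^2
\]
is updated in $O(|\Gamma_t|)$ operations. We write out $X_t$ as soon as this value exceeds $(1+\eps)\rho_t$. At that moment $\|X_t-X_s\|_t^2>\eps\rho_t$, so (\ref{eq:move}) implies (\ref{eq:alt}) with $c=\frac12$. The $r$ independent observations cost $O(mr^2)$ in total, and $r\le K_\eps$.
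\end{proof}

\section{Implementation}

We now remove the term $nr^2$ from Theorem~\ref{th:rewrite}. An observation that does not trigger a rewrite will cost little more than reading it. A rewrite will be one block update (\ref{eq:phi}), in which the past is replaced by a fresh random sample. The sample has to be large only if the residual has grown substantially over the block.

Several ingredients are borrowed. The blocks are dyadic, as in the logarithmic method \cite{bentley}. Matching the accuracy of an estimate to the size of a change is the principle of difference estimators \cite{wz}. Leverages are estimated by a sketch that is redrawn whenever it may have been revealed, as in \cite{jpw}. A sampled problem supplies a preconditioner and a starting point, as in \cite{rt}.

\subsection{The algorithm}

Set
\[
h=1+\lfloor\log_2n\rfloor,\qquad\theta=\frac{\sqrt\eps}{100h^2},\qquad\delta'=\frac{\delta}{4n^2}.
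\]
The $k$-th rewrite takes place at time $t_k$ and produces $x_k$. We call $(t_k,t_{k+1}]$ a \emph{phase}. For $k\ge1$, let $k'$ be $k$ with its lowest nonzero binary digit cleared. The \emph{block} of $k$ is $(t_{k'},t_k]$.

The chain $k,k',k'',\dots$ has at most $h$ nonzero members, and their blocks partition $(0,t_k]$. Each observation belongs to at most $h$ blocks, one for each position of the cleared digit.

\paragraph{Stored rows}
We store all observations. We also maintain $C$, $J$, $T$ and $\pi$ as in Theorem~\ref{th:implicit}, with failure probability $\delta/4$. These objects change only at independent observations, so their total cost, tests included, is $O(|A|+mr^2)$. A matrix $S$ made of $N$ rescaled stored rows satisfies $S=S_JT^\top C$. Consequently,
\begin{equation}\label{eq:apply}
\text{a product of $S$ or $S^\top$ with a vector costs }\Ot(mr+Nr).
\end{equation}

\paragraph{Sampling}
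Each observation receives a weight $w_i\in[1/n,1]$. For an interval $I$ of indices with total weight $W$, the procedure $\textsc{Sample}(I,\eta)$ draws
\[
N=\lceil3W\eta^{-2}\ln(2m/\delta')\rceil
\]
independent indices of $I$, with probabilities $w_i/W$. It returns the corresponding observations, multiplied by $\sqrt{W/(Nw_i)}$. With prefix sums, each draw costs $O(\log n)$. An empty interval gives an empty sample.

\begin{lemma}\label{lem:sample}
Let $I\subseteq\{1,\dots,t\}$ and $\eta\le1$, and suppose $w_i\ge\ell_i$ on $I$. With probability at least $1-\delta'$, the sampled matrix $S$ satisfies
\[
-\eta G_t\preceq S^\top S-\sum_{i\in I}\Gamma_i\Gamma_i^\top\preceq\eta G_t .
\]
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality \cite[Theorem 1.4]{tropp}. It states that independent centred symmetric $m\times m$ matrices $Z_j$, with $\|Z_j\|\le R$ and $\|\sum\mathbb{E}Z_j^2\|\le\sigma^2$, satisfy
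\[
\Pr\Big(\Big\|\sum Z_j\Big\|>\eta\Big)\le2m\exp\Big(\frac{-\eta^2}{2\sigma^2+2R\eta/3}\Big).
\]
For $i\le t$, we have $\Gamma_i\in V_i$ and $G_t\succeq G_i$, so $\Gamma_i^\top G_t^+\Gamma_i\le\ell_i\le w_i$. Conjugate the $N$ terms of $S^\top S$ by $(G_t^+)^{1/2}$. They become positive semidefinite matrices of norm at most $W/N$, whose expectations sum to at most the identity. After centring, we may take $R=\sigma^2=W/N$.
\end{proof}

\paragraph{Preconditioner and solver}
For each $k$, we keep the state of a rank-Greville algorithm that has been fed a sample of every block in the chain of $k$. Let $S_k$ be the matrix of these rescaled regressors, $H_k=S_k^\top S_k$, and $x_k^\circ$ the solution held in that state. By (\ref{eq:factored}), a product with $H_k^+$ costs $O(mr)$.

During the $k$-th rewrite, $\phi_M$ refers to (\ref{eq:phi}) with $s=t_{k'}$, $t=t_k$ and $x=x_{k'}$. The procedure $\textsc{Solve}(M)$ starts from $v=x_k^\circ-x_{k'}$ and performs $\lceil\log_{3/2}(8n/\theta)\rceil$ iterations
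\begin{equation}\label{eq:iter}
v\gets v+H_k^+\big(U^\top e-(M+U^\top U)v\big).
\end{equation}
The matrices $M$ and $H_k$ are never formed. They are applied through (\ref{eq:apply}).

\paragraph{Sketch}
Let $Q$ have $j=\lceil50\ln(2/\delta')\rceil$ rows and independent entries $\pm j^{-1/2}$. For every fixed $u$, Achlioptas \cite{achlioptas} proved that
\begin{equation}\label{eq:jl}
\tfrac23\|u\|^2\le\|Qu\|^2\le\tfrac43\|u\|^2
\end{equation}
with probability at least $1-2e^{-j/50}\ge1-\delta'$.

The pseudocode is given in Algorithm~\ref{alg}. Initially $k=t_0=0$, the sample $S_0$ is empty, and $x_0$, $H_0$, $\hat\rho_0$, $Z$, $a$ and $b$ are zero.

\begin{algorithm}[ht]
\caption{\label{alg}Rank-deficient recursive least squares with tolerance $\eps$}
\begin{algorithmic}[1]
\Procedure{Observe}{$\Gamma_t,y_t$}
\State store the observation, test it, and update $C,J,T,\pi$ if it is independent
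\State $\hat\lambda_t\gets2\|Z\Gamma_t\|^2$ if it is dependent, and $\hat\lambda_t\gets\infty$ otherwise
\State $w_t\gets\min\{1,\max\{1/n,\hat\lambda_t\}\}$
\State $a\gets a+\hat\lambda_t$;\quad $b\gets b+(y_t-\Gamma_t^\top x_k)^2$
\If{$a>1$ or $8ab>\eps(\hat\rho_k+b)$}
\State \Call{Rewrite}{}
\EndIf
\State the current output is $x_k$
\EndProcedure
\Procedure{Rewrite}{}
\State $k\gets k+1$;\quad $t_k\gets t$;\quad $s\gets t_{k'}$
\State copy the rank-Greville state of $k'$ and feed it $\textsc{Sample}((s,t],1/(4h))$
\State $\hat\Delta\gets\phi_{H_{k'}}(\textsc{Solve}(H_{k'}))$;\quad $\hat\rho_k\gets\hat\rho_{k'}+\hat\Delta/3$
\State $\eta\gets\big(16+10\hat\Delta/(\theta^2\hat\rho_k)\big)^{-1/2}$ \Comment{with $0/0=0$}
\State $M\gets S^\top S$, where $S$ is given by $\textsc{Sample}((0,s],\eta)$\label{line:prior}
\State $x_k\gets x_{k'}+\textsc{Solve}(M)$
\State draw a new $Q$;\quad $Z\gets QS_kH_k^+$;\quad $a\gets0$;\quad $b\gets0$
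\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and cost}

\begin{theorem}\label{th:main}
For any adaptive source, the following holds with probability at least $1-\delta$. The output of Algorithm~\ref{alg} is an $\eps$-solution at every time, it is rewritten $O(K_\eps)$ times, and the total number of operations is
\begin{equation}\label{eq:cost}
\Ot\big(|A|+(m+\Lambda)\,rK_\eps+r\Lambda\mu/\eps\big).
\end{equation}
A variant has the same guarantees with $nr^{\omega-1}$ in place of the last term.
\end{theorem}

\begin{proof}
\emph{Step 1: the random events.}
As in Theorem~\ref{th:implicit}, we may assume that the dependence test is infallible, at a cost of $\delta/4$ in probability. We may also fix the random choices of the source.

During a phase, the output does not change. The observations that the source would send if the phase never ended are therefore determined before $Q$ is drawn. We require (\ref{eq:jl}) for the corresponding vectors $S_kH_k^+\Gamma_i$, of which there are at most $n$.

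Each sample is drawn after its rows and weights have been fixed. We require the conclusion of Lemma~\ref{lem:sample} for it. Step 2 shows that the hypothesis of that lemma holds as long as no earlier requirement has failed.

There are at most $n^2+2n$ requirements. Each has conditional probability at most $\delta'$ of being the first to fail. From now on we assume that all of them hold.

We prove by induction on $k$ that $x_k\in V_{t_k}$ and
\begin{equation}\label{eq:inv}
\begin{gathered}
H_k\approx_{1/4}G_{t_k},\qquad \tfrac19\rho_{t_k}\le\hat\rho_k\le\rho_{t_k},\\
\|x_k-X_{t_k}\|_{t_k}\le\nu(k)\,\theta\sqrt{\rho_{t_k}},
\end{gathered}
\end{equation}
where $\nu(k)\le h$ is the number of nonzero binary digits of $k$. This is clear for $k=0$. With $\psi=h^2\theta^2=\eps/(10^4h^2)$, the last inequality gives a squared error of at most $\psi\rho_{t_k}$.

\medskip\noindent\emph{Step 2: the weights.}
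Assume (\ref{eq:inv}) for $k$, and consider the phase that starts at $s=t_k$. An independent regressor ends the phase and has $w_i=\ell_i=1$.

For a dependent regressor of this phase, $\Gamma_i\in V_s$. Put $\lambda_i=\Gamma_i^\top G_s^+\Gamma_i$. Then
\[
\|S_kH_k^+\Gamma_i\|^2=\Gamma_i^\top H_k^+\Gamma_i\in\big[\tfrac45\lambda_i,\tfrac43\lambda_i\big],
\]
and (\ref{eq:jl}) gives
\begin{equation}\label{eq:lam}
\lambda_i\le\hat\lambda_i\le4\lambda_i .
\end{equation}
Since $\ell_i\le\min\{1,\lambda_i\}$, we get $w_i\ge\ell_i$.

The earlier regressors of the phase have $\sum\lambda_j\le1$, because they did not end it. Hence $G_{i-1}\preceq2G_s$ and $\beta_i\ge\lambda_i/2$. This gives $\ell_i\ge\lambda_i/(2+\lambda_i)\ge\frac13\min\{1,\lambda_i\}$. In all cases,
\begin{equation}\label{eq:weights}
\ell_i\le w_i\le1/n+12\ell_i .
\end{equation}
In particular, the total weight is $O(\Lambda)$.

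\medskip\noindent\emph{Step 3: the solver.}
Consider the $k$-th rewrite, assuming (\ref{eq:inv}) for all smaller indices. Write $s=t_{k'}$ and $t=t_k$, and use Lemma~\ref{lem:block} with $x=x_{k'}$. Then $E^2\le\psi\rho_t$.

The blocks in the chain of $k$ partition $(0,t]$. The sample of each has an error between $-G_t/(4h)$ and $G_t/(4h)$. Adding these errors gives $H_k\approx_{1/4}G_t$. In particular, $H_k$ has range $V_t$.

Write $H_k=A_t^\top DA_t$ with $D$ diagonal. Each observation is sampled in only one block of the chain, so $D_{ii}\le W/w_i\le n^2$. The vector $D^{1/2}A_t(x_k^\circ-X_t)$ is the orthogonal projection of $D^{1/2}(Y_t-A_tX_t)$ onto the column space of $D^{1/2}A_t$. Therefore $\|x_k^\circ-X_t\|_t\le2n\sqrt{\rho_t}$, and $x_k^\circ\in V_t$.

Let $M\approx_{1/4}G_s$. By Lemma~\ref{lem:block}(a,b), the starting point of $\textsc{Solve}(M)$ is within
\[
2n\sqrt{\rho_t}+E+\tfrac13\sqrt\Delta\le3n\sqrt{\rho_t}
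\]
of $v_M$ in the norm $\|\cdot\|_t$. On $V_t$, the eigenvalues of $H_k^+(M+U^\top U)$ lie in $[\frac35,\frac53]$. So each iteration (\ref{eq:iter}) multiplies the error by at most $\frac23$ in the norm defined by $H_k$. Passing to this norm and back loses a factor $\sqrt{5/3}<\frac43$. The result $v\in V_t$ thus satisfies
\begin{equation}\label{eq:solve}
\|v-v_M\|_t\le\tfrac12\theta\sqrt{\rho_t}.
\end{equation}
This includes the case $\rho_t=0$, in which the starting point is already exact.

\medskip\noindent\emph{Step 4: the rewrite.}
The first call to \textsc{Solve} uses $H_{k'}\approx_{1/4}G_s$. Lemma~\ref{lem:block}(b) and (\ref{eq:solve}) give
\[
\tfrac34\Delta\le\hat\Delta\le\tfrac54\Delta+\tfrac5{16}\theta^2\rho_t .
\]
Lemma~\ref{lem:block}(a) gives $\frac12(\rho_t-\rho_s)-E^2\le\Delta\le2(\rho_t-\rho_s)+2E^2$. Hence
\begin{equation}\label{eq:delta}
\tfrac38(\rho_t-\rho_s)-\psi\rho_t\le\hat\Delta\le\tfrac52(\rho_t-\rho_s)+3\psi\rho_t .
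\end{equation}
The same inequalities hold for every member of the chain of $k$. Summing them gives
\[
(\tfrac38-h\psi)\rho_t\le3\hat\rho_k\le(\tfrac52+3h\psi)\rho_t .
\]
As $h\psi\le10^{-4}$, we obtain $\frac19\rho_t\le\hat\rho_k\le\rho_t$.

The second call uses $M\approx_\eta G_s$ with $\eta\le\frac14$. By the choice of $\eta$,
\[
\big(\tfrac43\eta\big)^2\Delta\le\tfrac{64}{27}\eta^2\hat\Delta\le\tfrac{64}{270}\theta^2\hat\rho_k\le\tfrac14\theta^2\rho_t .
\]
Lemma~\ref{lem:block}(a,b) and (\ref{eq:solve}) now give $\|x_k-X_t\|_t\le E+\theta\sqrt{\rho_t}$. Since $\nu(k)=\nu(k')+1$, this completes the induction. In particular, $x_k$ is an $\eps$-solution at time $t_k$.

For the cost analysis, note that (\ref{eq:delta}) and (\ref{eq:mu}) imply
\begin{equation}\label{eq:eta}
\eta^{-2}=O\big(h^2+\mu(t_{k'},t_k)/\theta^2\big).
\end{equation}

\medskip\noindent\emph{Step 5: between rewrites.}
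Now let $s=t_k<t<t_{k+1}$, where $t_{k+1}=n+1$ if there is no further rewrite. Use Lemma~\ref{lem:block} with $x=x_k$. Then $V_t=V_s$, $b=\|e\|^2$ and, by (\ref{eq:lam}), $\lambda\le a$.

Put $\xi=\|x_k-X_t\|_t^2$. Parts (a) and (c) of the lemma, and the fact that no rewrite was triggered, give
\[
\xi\le2E^2+2ab\le2E^2+\tfrac\eps4(\hat\rho_k+b).
\]
Moreover $\hat\rho_k+b\le f_t(x_k)=\rho_t+\xi$, and $E^2\le\eps\rho_t/4$. Hence $\frac34\xi\le\frac34\eps\rho_t$, and $x_k$ is still an $\eps$-solution.

\medskip\noindent\emph{Step 6: the number of rewrites.}
Let $(s,t]=(t_k,t_{k+1}]$ be a completed phase with $\Lambda(s,t)\le\frac18$, and keep $x=x_k$. By Lemma~\ref{lem:block}(d) and (\ref{eq:lam}), we have $a\le4\lambda\le8\Lambda(s,t)\le1$. So the phase ended because $8ab>\eps(\hat\rho_k+b)$. Since
\[
\rho_t\le f_t(x_k)=\rho_s+E^2+b\le18(\hat\rho_k+b),
\]
it follows that $ab>\eps\rho_t/144$.

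On the other hand, Lemma~\ref{lem:block}(a,c) gives
\[
b\le2\Delta\le4(\rho_t-\rho_s)+4E^2,
\]
and $4aE^2\le\eps\rho_t/288$. Therefore $4a(\rho_t-\rho_s)>\eps\rho_t/288$, and in particular $\rho_t>0$. By (\ref{eq:mu}),
\[
32\,\Lambda(s,t)\,\mu(s,t)>\eps/288 .
\]
Every completed phase thus satisfies (\ref{eq:alt}) with an absolute constant $c$. There are $O(K_\eps)$ rewrites.

\medskip\noindent\emph{Step 7: the cost.}
Recall that $r\le\Lambda\le K_\eps$. The work divides as follows.
\begin{itemize}
\item Outside the rewrites, the algorithm performs $\Ot(|A|+mr^2)$ operations.
\item Products with $U$ and $U^\top$ use the sparse rows directly. Each observation lies in at most $h$ blocks, so they cost $\Ot(|A|+mK_\eps)$ in total.
\item By (\ref{eq:weights}), all the blocks together have weight $O(h\Lambda)$. Hence $\Ot(\Lambda+K_\eps)$ sampled observations are fed to rank-Greville. Including the copies of its state, this costs $\Ot(mrK_\eps)$.
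\item Each $S_k$ has $\Ot(\Lambda)$ rows. By (\ref{eq:apply}), computing $Z$ and applying $H_{k'}$ and $H_k^+$ cost $\Ot((m+\Lambda)r)$ per rewrite.
\item By (\ref{eq:eta}), the sample of line~\ref{line:prior} has $\Ot(\Lambda+\Lambda\mu(t_{k'},t_k)/\eps)$ rows. Also $\sum_k\mu(t_{k'},t_k)\le h\mu$. By (\ref{eq:apply}), drawing and applying these samples costs $\Ot((m+\Lambda)rK_\eps+r\Lambda\mu/\eps)$ in total.
\end{itemize}
This proves (\ref{eq:cost}).

The variant takes $M=G_s$ in line~\ref{line:prior}, which is valid for every $\eta$. To apply this matrix, we maintain
\[
G_t=C^\top P_0C+U_0^\top U_0,
\]
where $U_0$ is a buffer of recent nonzero regressors. The matrix $P_0$ is padded with zeros whenever $C$ grows. When the buffer holds $r_t$ rows, we add $T(U_0)_J^\top(U_0)_JT^\top$ to $P_0$ and empty the buffer. This costs $\Ot(r_t^\omega)$ operations, hence $\Ot(nr^{\omega-1})$ over the whole sequence. A product $G_sv=G_tv-U^\top Uv$ then takes $O(mr)$ operations and one pass over the block.
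\end{proof}

\begin{corollary}
On polynomially conditioned data, the better of the two variants has total cost (\ref{eq:intro}).
\end{corollary}

This follows from Lemma~\ref{lem:size} and $r\le m$.

The dependence on $\eps$ matters in the usual statistical model. Suppose that the regressors are fixed and that $Y_n=A_nx^\star+\text{noise}$, with uncorrelated centred noise of variance $\sigma^2$. Then $\mathbb{E}\|X_t-x^\star\|_t^2=r_t\sigma^2$ and $\mathbb{E}\rho_t\le n\sigma^2$.

If $r$ is known, choose $\eps=\alpha r/n$ with $0<\alpha\le1$. The tolerance $\eps\rho_t$ then has mean at most $\alpha r\sigma^2$. Once $r_t=r$, this is a fraction $\alpha$ of the error of the exact estimator. On polynomially conditioned data, the cost (\ref{eq:intro}) becomes $\Ot(nm/\alpha+mr^2)$. For fixed $\alpha$ and $n\ge r^2$, this is $\Ot(m)$ per observation, against $O(mr)$ for rank-Greville.

\section{Optimality}

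\subsection{Exact solutions}

The lower bounds below assume no conjecture. They apply to algorithms in our model that use finitely many built-in real constants. Only arithmetic operations and square roots are charged. The proof adapts the classical transcendence-degree method \cite[Chapter 5]{bcs}. Related bounds for dynamic algebraic problems appear in \cite{fhm}.

\begin{theorem}\label{th:lower}
Let $12\le r\le\min\{m,n\}$ and $d\ge1$, and fix a possibly randomized algorithm.
\begin{enumerate}
\item[(a)] There are a sequence of $n$ observations of rank at most $r$ and a set of at least $n/(3d)$ times with the following property. Almost surely, a run with look-ahead $d$ that outputs $X_t$ exactly at these times spends $\Omega(mr)$ operations on each of them, and $\Omega(nmr/d)$ in total.
\item[(b)] There is a sequence of rank $r$ with the following property. Almost surely, a run with $d=1$ that outputs every $\rho_t$ exactly spends $\Omega(r^2)$ operations on each observation after the first $2r$.
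\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $p=\lfloor r/3\rfloor$ and $m'=m-2p\ge m/3$. Split $\R^m$ as $\R^p\times\R^p\times\R^{m'}$. Let $W$ be an $m'\times p$ matrix, and let $e_i$ be the unit vectors of $\R^p$. The sequence starts with the $2p$ regressors
\[
(e_i,0,0),\qquad(e_i,-e_i,-We_i),\qquad1\le i\le p,
\]
all with measurement $0$. From then on, it repeats a regressor $(v_j,0,0)$ with measurement $1$, followed by $d-1$ zero observations. The designated times are those of the $v_j$, and there are at least $(n-2p)/d\ge n/(3d)$ of them.

The row space consists of the vectors $(x,q,Wq)$. The second group of regressors can be fitted exactly for every $x$. Therefore
\begin{equation}\label{eq:gadget}
X_t=(x,q,Wq),\qquad q=(I+W^\top W)^{-1}x,
\end{equation}
where $x$ solves the least-squares problem given by the $e_i$ and the $v_j$. Let $x'$ and $S$ be the solution and the Gram matrix of that problem just before $v=v_j$ arrives. Then
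\begin{equation}\label{eq:x}
x=x'+S^{-1}v\,\frac{1-v^\top x'}{1+v^\top S^{-1}v}.
\end{equation}

Choose the entries of $W$ and of all the $v_j$ algebraically independent over the field generated by the constants of the algorithm. Almost surely, they remain so over the countable field $F_0$ obtained by adjoining its random numbers.

Consider the period from the moment $v=v_j$ becomes visible until the corresponding $X_t$ is output. These periods are disjoint, since $v_{j+1}$ becomes visible only after that output. Let $F$ be the field of real numbers algebraic over $F_0(W,v_1,\dots,v_{j-1})$. Everything computed before the period lies in $F$, and the entries of $v$ are algebraically independent over $F$.

Suppose that the period contains $\tau$ operations. Then $X_t$ is obtained from $v$ and at most $2\tau+m$ elements of $F$, namely operands and values copied to the output. Let $L$ be the field that these elements generate over $F_0$.

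Let $\partial:F\to F$ be any derivation vanishing on $L$. Extend it by $\partial v=0$ to $F(v)$, and then to the real numbers algebraic over $F(v)$. It vanishes on every intermediate value leading to $X_t$, so $\partial X_t=0$. By (\ref{eq:gadget}), we get $\partial q=0$ and then $(\partial W)q=0$.

The coordinates of $x$ are linearly independent over $F$. Indeed, a relation $c^\top x=0$ with $c\in F^p$ is an identity in $v$. By (\ref{eq:x}), it forces first $c^\top x'=0$ and then $c^\top S^{-1}=0$. The coordinates of $q$ are therefore linearly independent over $F$ as well. Hence $\partial W=0$.

In characteristic zero, an element annihilated by every derivation over $L$ is algebraic over $L$ \cite[Chapter VIII, \S5]{lang}. So all $pm'$ entries of $W$ are algebraic over $L$, and $2\tau+m\ge pm'$. Since $p\ge4$, this gives $\tau\ge mp/24$.

(b) Use only $r$ coordinates. Take the regressors $e_1,\dots,e_r$ with measurement $0$, followed by vectors $v_1,v_2,\dots$ with algebraically independent entries and measurement $1$. For $j>r$, the matrix $S=I+\sum_{i<j}v_iv_i^\top$ has $r(r+1)/2$ algebraically independent entries. Also
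\[
\rho_t-\rho_{t-1}=\frac{(1-v^\top x')^2}{1+v^\top S^{-1}v}.
\]
Argue as in (a), adjoining $\rho_{t-1}$ and the entries of $x'$ to $L$. Then $\partial\rho_t=0$ implies $v^\top\partial(S^{-1})v=0$, hence $\partial S=0$. Thus $2\tau+r+2\ge r(r+1)/2$.
\end{proof}

With $d=1$, part (a) shows that rank-Greville is optimal for the task it performs, even in the amortized sense. It also matches the query cost of Theorem~\ref{th:implicit}, and the second bound of Theorem~\ref{th:ahead} up to the factor $r^c$. Part (b) matches the term $r^2$ in Theorem~\ref{th:implicit}.

\subsection{Approximate solutions}

\begin{theorem}\label{th:recourse}
Let $m\ge r$, $n\ge2r+1$ and $0<\eps\le1$. There is a sequence of $n$ observations of rank $r$, with $\Lambda\le2r$ and $\mu\le2$, for which every sequence of $\eps$-solutions changes $\Omega(\min\{n,r+\sqrt{r/\eps}\})$ times.
\end{theorem}

\begin{proof}
In both cases below, we pad the sequence with zero observations.

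If $\eps>1/(100r)$, take the regressors $e_1,\dots,e_r$ with measurement $1$. The residual stays zero, so each of them forces a change.

Otherwise, put
\[
K=\min\big\{n-r-1,\ \lfloor\tfrac1{10}\sqrt{r/\eps}\rfloor\big\}\ge r .
\]
Start with $e_1,\dots,e_r$ with measurement $0$, and a zero regressor with measurement $1$. Continue with $K$ regressors $\sqrt{r/K}\,e_j$, where $j$ runs cyclically through $1,\dots,r$. Choose their measurements so that $y_t-\Gamma_t^\top X_{t-1}=K^{-1/2}$.

Over these steps, $G_t$ is diagonal with nonzero entries in $[1,3]$, and $1\le\rho_t\le2$. Each step has $\ell_t\le r/K$ and $\mu_t\le1/K$, so $\Lambda\le2r$ and $\mu\le2$. Every $\eps$-solution is within Euclidean distance $\sqrt{2\eps}$ of $X_t$. The gain is $G_t^+\Gamma_t$, so (\ref{eq:kalman}) gives
\[
\|X_t-X_{t-1}\|\ge\frac{\sqrt r}{3K}\ge\frac{10}3\sqrt\eps>2\sqrt{2\eps}.
\]
No vector is therefore an $\eps$-solution both before and after one of these $K$ steps.
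\end{proof}

These sequences can be taken polynomially conditioned, as constructed. The number of rewrites in Theorems~\ref{th:rewrite} and~\ref{th:main} is thus optimal up to a constant factor on the class $\Lambda\le2r$, $\mu\le2$, and up to logarithmic factors on polynomially conditioned data.

\section{Conclusion}

In exact real arithmetic, the $O(mr)$ update of rank-Greville is the best possible when the exact solution has to be written out after each observation with no look-ahead. Each of these requirements can be traded for speed. A factored solution brings dependent observations down to $O(m+r^2)$ operations, and a look-ahead of $r$ regressors brings the amortized cost down to $O(mr^{\omega-2})$. With a tolerance $\eps$ and polynomially conditioned data, only about $r+\sqrt{r/\eps}$ observations require a new solution, and the total cost is (\ref{eq:intro}).

Some limitations remain. We have not analysed rounding errors and report no numerical tests. Algorithm~\ref{alg} stores all the observations, and its cost bound is amortized, whereas Theorem~\ref{th:rewrite} keeps the memory and the worst-case update cost of rank-Greville. Theorem~\ref{th:lower} uses generic real data and says nothing about integers of bounded size. Finally, we have determined how often an $\eps$-solution must change, but we have not proved that each change requires $\Omega(mr)$ operations.

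\end{document}
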